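\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\setlist[enumerate]{noitemsep,label=(\alph*)}

\title{The Price of Invexity in Fair Sparse Regression:\\ A Sharp Sample Threshold}
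\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $s$-sparse regression in dimension $d$ where each of $n$ responses is shifted by $\pm\gamma$ according to a hidden binary attribute. Barik and Honorio introduced the Invex Fair LASSO for this problem. They argued that, with order $s^3\log d$ samples and noise level $k/\sqrt{\log n}$, its KKT conditions single out the true attributes and support. We determine when this is the case for standard Gaussian features and $d\ge n^{1+c}$. The threshold is
\[
n=\frac{4\gamma^2}{\gamma^2-2k^2}\,s\,\log n\,\log(d/n).
\]
Above it, for an explicit penalty, the KKT point is unique and correct. Below it no penalty works, even one chosen after seeing the data and the truth. The obstruction is a phase transition in the landscape. At penalty $2\kappa\gamma\sqrt{2\log(d/n)/n}$, the number of local minima is $2^{n-o(n)}$ for $\kappa\le1/\sqrt2$ and $e^{nH(\kappa^2)+o(n)}$ for $1/\sqrt2<\kappa<1$, where $H$ is the binary entropy. Thus the relaxation is not invex in general, and invexity costs a factor of order $\log n$ in samples over the LASSO with known attributes.
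\end{abstract}

\section{Introduction}

Data used for decisions about people may favor one group over another without recording who belongs to which group. To remove such a bias, one has to fit a model and cluster the samples at the same time. Barik and Honorio~\cite{BH21} formulated this task for sparse linear regression and proposed a non-convex relaxation, the Invex Fair LASSO. Their analysis builds a point that satisfies the Karush--Kuhn--Tucker (KKT) conditions and appeals to invexity to conclude that it is globally optimal. The attraction of this approach is that any algorithm which reaches a KKT point, from any initialization, then recovers the truth. The same approach was later applied to mixed and outlier-robust regression~\cite{BH22,BH23}.

We ask how many samples this guarantee needs. The answer comes from a conflict between two demands on the $\ell_1$ penalty. A small penalty lets irrelevant features fit wrong labels so well that those labels confirm themselves. A large penalty shrinks the relevant coefficients so much that some sample is assigned to the wrong group. We find both critical penalties with their exact constants. The sample threshold is the point at which they cross.

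For the standard LASSO, Wainwright~\cite{W09} found the sharp threshold $2s\log(d-s)$ for support recovery. For non-convex $M$-estimators with smooth losses, \cite{LW17} and \cite{MBM18} give sufficient conditions for a unique stationary point or local minimum. These conditions are not sharp, and they do not apply here because the loss has a concave kink. The Kac--Rice method has been used to study the expected number of critical points and local minima for smooth losses with $n$ proportional to $d$~\cite{MBB20,AMS25,MS26}. The closest results on proliferation that we know of are \cite{SL25,L26}, which show that almost every partition is a fixed point of Lloyd's algorithm when dimension and noise are large. They treat that extreme regime for $k$-means. For the Invex Fair LASSO we obtain the typical number of local minima through the whole transition. Table~\ref{tab} summarizes the comparison.

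\begin{table}[t]
\caption{\label{tab}Sample sizes at which local optimality identifies the solution.}
\centering\small
\begin{tabular}{llll}
\toprule
Paper & Problem & Sample size & Matching lower bound\\
\midrule
\cite{W09} & LASSO, attributes known & $2s\log(d-s)$ & Yes\\
\cite{MBM18} & Smooth non-convex losses & order $s\log d$ & No\\
\cite{BH21} & Hidden attribute & order $s^3\log d$ (as stated) & No\\
\textbf{This paper} & \textbf{Hidden attribute} & $\frac{4\gamma^2}{\gamma^2-2k^2}s\log n\log(d/n)$ & \textbf{Yes}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contribution.} We prove three results.
\begin{itemize}[noitemsep]
\item \textbf{A lower bound}: Below the threshold, every penalty leaves an incorrect KKT point. Gaussian features satisfy the assumptions of \cite{BH21}, so this limits any improvement of their guarantee.
\item \textbf{A matching upper bound}: Above the threshold, a suitable penalty leaves exactly one KKT point, and it is correct. The dependence on $s$ drops from cubic to linear, up to logarithms.
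\item \textbf{The number of local minima}: We compute its exponential growth rate in closed form. The formula holds with high probability.
\end{itemize}

\section{Notation and Problem Definition}

We observe $\bX\in\real^{n\times d}$ and
\[
\by=\bX w^*+\gamma\bz^*+\be .
\]
The vector $w^*$ is deterministic, with support $S$ of size $s$. The hidden attributes $\bz^*\in\{-1,1\}^n$ are deterministic, or independent of $(\bX,\be)$. The bias $\gamma>0$ is known. As in the synthetic experiments of \cite{BH21}, the entries of $\bX$ are independent $N(0,1)$ variables, and $\be$ is an independent vector with independent $N(0,k^2/\log n)$ entries. The positive definiteness and mutual incoherence assumptions of \cite{BH21} hold with $C_{\min}=\alpha=1$.

We keep $\gamma$ and $k$ fixed and let $n\to\infty$, with $d$, $s$ and $w^*$ depending on $n$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. Positive constants $c,C$ may depend on fixed parameters, but not on $n,d,s,w^*$ or the penalty. We write $\|\cdot\|$ for the Euclidean and spectral norms, $A_J$ for the columns of $A$ indexed by $J$, and $\Phi$ for the standard normal distribution function. Logarithms are natural, $H(p)=-p\log p-(1-p)\log(1-p)$, and
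\begin{equation}\label{eq:thresholds}
L=\log\frac dn,\qquad
\lambda_-=2\gamma\sqrt{\frac{2L}{n}},\qquad
\lambda_+=\sqrt{\frac{2(\gamma^2-2k^2)}{s\log n}},\qquad
n_*=\frac{4\gamma^2\,sL\log n}{\gamma^2-2k^2}.
\end{equation}
Note that $\lambda_+^2/\lambda_-^2=n/n_*$. All lemmas are proved in the supplementary material.

\section{The Optimization Problem and Invexity}

\begin{definition}[Invex Fair LASSO \cite{BH21}]
For $\lambda>0$, solve
\begin{equation}\label{eq:program}
\min_{w,\bZ}\ \inner{\bM(w)}{\bZ}+\lambda\|w\|_1\quad\text{such that}\quad\diag(\bZ)=\one,\ \ \bZ\succeq0,
\end{equation}
where $\bZ$ is a symmetric matrix of order $n+1$ and
\[
\bM(w)=\frac1n\begin{bmatrix}\|\bX w-\by\|^2&\gamma(\bX w-\by)^\T\\ \gamma(\bX w-\by)&\gamma^2 I\end{bmatrix}.
\]
\end{definition}

The true attributes correspond to $\bZ^*=\zeta^*{\zeta^*}^\T$, where $\zeta^*=(1,\bz^*)$. A \emph{KKT point} is a feasible pair $(w,\bZ)$ that satisfies the KKT conditions for some multipliers.

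\begin{definition}[Certified recovery]
A penalty $\lambda$ \emph{certifies recovery} if every KKT point of \eqref{eq:program} has $\bZ=\bZ^*$ and $\sign(w)=\sign(w^*)$. The random set of such penalties is denoted by $\calL$.
\end{definition}

Almost surely, $\bZ$ determines $w$ at a KKT point (see Section~\ref{sec:kkt}). So $\lambda\in\calL$ says two things: the minimizer is unique and correct, and every KKT point is a minimizer. The second property is invexity of a constrained problem in the sense of Martin~\cite{M85}.

In \cite{BH21} the second property is derived from Hanson's theorem~\cite{H81}. That theorem requires the objective and the constraints to be invex with a common kernel, whereas Lemma~1 of \cite{BH21} treats only the objective. Our results show that this step cannot be repaired for all penalties. We use no result of \cite{BH21}.

\section{Our Theoretical Analysis}

\subsection{KKT Conditions}\label{sec:kkt}

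Let $\bz$ be the first column of $\bZ$ without its first entry. We normalize the problem by setting
\[
A=\diag(\bz^*)\bX,\quad \xi=\frac{\diag(\bz^*)\be}{\gamma},\quad \theta=\frac w\gamma,\quad\theta^*=\frac{w^*}\gamma,\quad u_i=\frac{1-z_iz_i^*}{2}.
\]
Then $A$ is standard Gaussian, and $\xi$ is an independent $N(0,\sigma^2I)$ vector with $\sigma^2=k^2/(\gamma^2\log n)$. Sample $i$ is labeled correctly when $u_i=0$ and wrongly when $u_i=1$. We also write
\begin{gather*}
\Delta=\theta-\theta^*,\qquad t=A\Delta-\xi,\qquad r=2u-t,\\
\kappa=\frac\lambda{\lambda_-},\qquad\mu=\frac{n\lambda}{2\gamma}=\kappa\sqrt{2nL},\qquad\nu=\frac{\mu\sqrt s}{n}=\kappa\sqrt{\frac{2sL}{n}}.
\end{gather*}
The objective of \eqref{eq:program}, multiplied by $n/\gamma^2$, equals
\begin{equation}\label{eq:Psi}
\Psi(\theta,u)=\|t\|^2+4\inner{u}{\one-t}+2\mu\|\theta\|_1=\|r\|^2+2\mu\|\theta\|_1+4\inner{u}{\one-u}.
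\end{equation}
For fixed $u$ this is a LASSO with response $A\theta^*+\xi+2u$ and residual $r$. Almost surely, for all responses and all $\mu>0$, the LASSO solution is unique, uses linearly independent columns, and is continuous and piecewise linear in $\mu$~\cite{T13}. We denote it by $\theta(u)$, and define $\Delta(u)$, $t(u)$ and $r(u)$ accordingly. A labeling $f\in\{0,1\}^n$ is \emph{stable} if $(2f_i-1)(t_i(f)-1)>0$ for all $i$.

\begin{lemma}\label{lem:kkt}
A feasible pair is a KKT point of \eqref{eq:program} if and only if
\begin{equation}\label{eq:kkt}
A^\T r\in\mu\,\partial\|\theta\|_1,\qquad u_i=1\text{ when }t_i>1,\qquad u_i=0\text{ when }t_i<1 .
\end{equation}
Almost surely, for all $\lambda$, the map $(w,\bZ)\mapsto u$ is a bijection from local minima to stable labelings.
\end{lemma}

\subsection{Assumptions}

The following two assumptions are in force throughout.

\begin{assumption}[High dimension]\label{as:dim}
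$1\le s\le n$ and $d\ge n^{1+c_0}$ for a fixed $c_0>0$.
\end{assumption}

\begin{assumption}[Separation]\label{as:sep}
$2k^2<\gamma^2$.
\end{assumption}

If $2k^2>\gamma^2$, the noise alone carries some sample to the wrong group. We call $\lambda$ \emph{admissible} if $\nu^2\le C_0/\log n$, where $C_0\ge5$ is an arbitrary fixed constant. This covers all $\lambda=O(\lambda_+)$, and in particular all $\lambda\le2\lambda_+$. If $\lambda$ is admissible and $\kappa\ge(\log n)^{-1/4}$, then $sL=o(n)$.

Assumption~\ref{as:dim} has the following finite-sample consequences. They are of a standard kind: the order of the bound in (a) goes back to Gluskin~\cite{G89}, and (c) uses the block decomposition of \cite{CRT06}.

\begin{lemma}\label{lem:matrix}
The following hold w.h.p.
\begin{enumerate}
\item $\|A^\T x\|_\infty\ge\sqrt{2L-4\log L}\,\|x\|$ for all $x$. Hence $\|r(u)\|\le\kappa\sqrt n\,(1+C\frac{\log L}{L})$ for all $u$ and $\lambda$.
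\item $\|A_J\|\le\sqrt{2|J|L}+4\sqrt n$ whenever $|J|\le n$.
\item Suppose $L=o(n)$, fix $\delta\in(0,\frac1{36}]$, and let $b=\lfloor\delta n/L\rfloor$. For all $D\in\real^d$ and all $|F|\le\delta n$,
\[
\|D\|\le\frac{2\|AD\|}{\sqrt n}+\frac{4\|D\|_1}{\sqrt b},\qquad
\|(AD)_F\|\le4\sqrt{H(\delta)n}\,\Big(\|D\|+\frac{\|D\|_1}{\sqrt b}\Big).
\]
\end{enumerate}
\end{lemma}

\subsection{The Window of Certified Recovery}

We now state our two main results.

\begin{theorem}[Sharp window]\label{thm:window}
Let Assumptions~\ref{as:dim} and \ref{as:sep} hold, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item W.h.p., every $\lambda\in\calL$ satisfies $(1-\epsilon)\lambda_-\le\lambda\le(1+\epsilon)\lambda_+$.
\item If $\lambda$ is deterministic, $(1+\epsilon)\lambda_-\le\lambda\le(1-\epsilon)\lambda_+$ and $\min_{j\in S}|w_j^*|\ge\lambda$, then $\lambda\in\calL$ w.h.p.
\end{enumerate}
\end{theorem}

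\begin{theorem}[Number of local minima]\label{thm:count}
Let Assumptions~\ref{as:dim} and \ref{as:sep} hold. Let $\lambda=O(\lambda_+)$ be deterministic with $\lambda/\lambda_-\to\kappa_0\in[0,\infty]$. The number $N$ of local minima of \eqref{eq:program} satisfies
\[
\frac{\log N}{n}\ \longrightarrow\
\begin{cases}
\log2,&\kappa_0^2\le1/2,\\
H(\kappa_0^2),&1/2\le\kappa_0^2\le1,\\
0,&\kappa_0^2\ge1
\end{cases}
\qquad\text{in probability.}
\]
\end{theorem}

\paragraph{Proof Sketch.} The residual $r(u)$ behaves like the projection of $2u$ onto the ball of radius $\kappa\sqrt n$. For a fixed labeling $f$ with $pn$ errors this gives $t(f)\approx(2-\kappa/\sqrt p)_+f$, which suggests that $f$ is stable exactly when $p>\kappa^2$. The difficulties are that stability must hold at every sample, and that labelings may be adapted to the design.
\begin{itemize}[noitemsep]
\item In Section~\ref{sec:construct}, we turn approximately stable labelings into stable ones, for all penalties at once.
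\item In Section~\ref{sec:witness}, we find the penalty at which the true labeling loses stability.
\item In Section~\ref{sec:unique}, we exclude all other KKT points when $\kappa>1$.
\item In Section~\ref{sec:count}, we show that labelings adapted to the design do not raise the growth rate.
\end{itemize}

\subsection{Construction of Spurious Local Minima}\label{sec:construct}

Lemma~\ref{lem:matrix}(a) places the residual almost inside the ball. The next lemma gives an approximate form of the variational inequality for the projection onto it.

\begin{lemma}\label{lem:ball}
Suppose $sL=o(n)$, and let $x\in\real^n$ be a deterministic unit vector. W.h.p., for all admissible $\lambda$, all $u\in[0,1]^n$, and all $q=\beta x$ with $0\le\beta\le\min(\kappa,1)\sqrt n$,
\[
\|t(u)\|\le4\sqrt n,\qquad\|\Delta(u)\|\le C,\qquad\inner{q-r(u)}{t(u)}\le\frac{Cn}{\sqrt{\log n}}.
\]
\end{lemma}

\begin{lemma}\label{lem:repair}
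Fix $\epsilon\in(0,1)$, and let $f\in\{0,1\}^n$ be deterministic with $pn\ge n/2$ ones. With probability tending to one uniformly in $f$, the following hold for all admissible $\lambda$ with $\kappa\le(1-\epsilon)\sqrt p$.
\begin{enumerate}
\item $\|t(f)-(2-\kappa/\sqrt p)f\|^2\le Cn/\sqrt{\log n}$.
\item Some stable labeling $\hat f$ differs from $f$ in at most $n/\log^2n$ positions.
\end{enumerate}
\end{lemma}

Two remarks are in order. First, when $\kappa$ is bounded away from zero, these local minima are far from optimal. They have $\|r\|^2=(\kappa^2+o(1))n$ and $\mu\|\theta\|_1\ge\mu\|\theta^*\|_1-n\nu\|\Delta\|$, so their value exceeds $\Psi(\theta^*,0)$ by at least $(\kappa^2-o(1))n$. Second, the smallest penalty allowed in Theorem~1 of \cite{BH21} is $128k\sqrt{\log d}/n$. For $n\ge s^3\log d$ it is admissible and has $\kappa\to0$, so Theorem~\ref{thm:count} gives $2^{n-o(n)}$ local minima there.

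\subsection{Verifying the Primal-Dual Witness}\label{sec:witness}

The witness for the true labeling is the one of \cite{W09,BH21}. We need its exact range of validity.

\begin{lemma}\label{lem:witness}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item Let $\lambda_1$ be the penalty with $\nu^2=5/\log n$. W.h.p., $\calL$ contains no $\lambda\ge\lambda_1$. If $s=o(n)$, the same holds with $\lambda_1=(1+\epsilon)\lambda_+$.
\item Under the hypotheses of Theorem~\ref{thm:window}(b), there is $c_1>0$ such that w.h.p.
\[
\sign\theta(0)=\sign\theta^*,\qquad\|A_{S^c}^\T r(0)\|_\infty\le\mu/2,\qquad\max_it_i(0)\le1-c_1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:window}(a)]
Apply Lemma~\ref{lem:repair} with $f=\one$. W.h.p., every admissible $\lambda\le(1-\epsilon)\lambda_-$ has a local minimum that mislabels almost all samples, so it is not in $\calL$. By passing to subsequences, we may assume that $s=o(n)$ or that $s\ge cn$. In the first case, Lemma~\ref{lem:witness}(a) excludes all $\lambda\ge(1+\epsilon)\lambda_+$, and all smaller penalties are admissible. In the second case, every admissible penalty has $\kappa=o(1)$, so Lemma~\ref{lem:witness}(a) shows that $\calL$ is empty.
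\end{proof}

\subsection{Uniqueness of the Solution}\label{sec:unique}

For a KKT point, let $F=\{i:t_i\ge1\}$. By \eqref{eq:kkt}, $F$ contains the support of $u$. We treat small and large $F$ separately.

\begin{lemma}\label{lem:few}
Under the hypotheses of Theorem~\ref{thm:window}(b), there is a fixed $\delta>0$ such that w.h.p.\ no KKT point has $1\le|F|\le\delta n$.
\end{lemma}

\begin{lemma}\label{lem:short}
Fix $\delta,\epsilon\in(0,1)$, and let $\lambda$ be deterministic and admissible with $\kappa\ge1/2$. W.h.p., every KKT point with $\delta n\le|F|\le\kappa^2n$ has $\|r\|>(1-\epsilon)\kappa\sqrt n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:window}(b)]
At a KKT point, $u_i>0$ forces $t_i\ge1$, so $2u_i\le|1+t_i|$ for every $i$. Since $r+t=2u$, Lemma~\ref{lem:ball} with $q=\one$ gives
\[
\|r\|^2=\|2u\|^2-\|t\|^2-2\inner rt\le n+2\inner{\one-r}{t}\le n+o(n).
\]
As $\kappa\ge1+\epsilon$, every KKT point therefore has $\|r\|\le(1-\epsilon/3)\kappa\sqrt n$ and $|F|\le\kappa^2n$. Lemmas~\ref{lem:few} and \ref{lem:short} leave only $F=\emptyset$. Hence $u=0$, which means $\bZ=\bZ^*$ and $\theta=\theta(0)$. The signs are correct by Lemma~\ref{lem:witness}(b).
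\end{proof}

\subsection{Counting the Local Minima}\label{sec:count}

\begin{lemma}\label{lem:long}
Fix $K\in(1/2,1)$, and let $\lambda$ be deterministic. Consider the stable labelings with $pn$ ones, where $1-K<p<K$, that satisfy $\|r\|^2\ge Kn$ and $\|r\|^2+\inner rt\ge Kn$. Their expected number is at most $n^Ce^{nH(K)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
A global minimum exists, so Lemma~\ref{lem:kkt} gives $1\le N\le2^n$.

Suppose $\kappa_0<1$, and fix $p$ with $\max(1/2,\kappa_0^2)<p<1$. By Lemma~\ref{lem:repair} and Markov's inequality, w.h.p.\ at least half of the labelings with $\lceil pn\rceil$ ones are within Hamming distance $n/\log^2n$ of a stable labeling. A ball of this radius has $e^{o(n)}$ elements, so $N\ge e^{nH(p)-o(n)}$. Letting $p$ decrease to $\max(1/2,\kappa_0^2)$ gives the lower bound.

Suppose $\kappa_0^2>1/2$, and fix $K$ with $1/2<K<\min(\kappa_0^2,1)$. At most $2e^{nH(K)}$ labelings have a fraction of ones outside $(1-K,K)$. By Lemma~\ref{lem:short}, w.h.p.\ every other stable labeling has $\|r\|^2\ge(K+c)n$. By Lemma~\ref{lem:ball} with $q=0$, it also has $\inner rt\ge-o(n)$. Lemma~\ref{lem:long} and Markov's inequality now give $N\le e^{nH(K)+o(n)}$ w.h.p. Letting $K$ increase to $\min(\kappa_0^2,1)$ gives the upper bound.
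\end{proof}

Since $\lambda_+^2/\lambda_-^2=n/n_*$, Theorem~\ref{thm:window} immediately gives the sample complexity.

\begin{corollary}[Sharp sample threshold]
Let Assumptions~\ref{as:dim} and \ref{as:sep} hold, fix $\epsilon\in(0,1)$, and let $n_*$ be as in \eqref{eq:thresholds}.
\begin{enumerate}
\item If $n\le(1-\epsilon)n_*$, then w.h.p.\ no penalty certifies recovery, whatever the nonzero entries of $w^*$.
\item If $n\ge(1+\epsilon)n_*$ and $\min_{j\in S}|w^*_j|\ge2\lambda_-$, then w.h.p.\ $\lambda=(1+\epsilon/5)\lambda_-$ certifies recovery.
\end{enumerate}
\end{corollary}

For $s=d^a$ with $0<a<1$, the threshold is asymptotic to $\frac{4a(1-a)\gamma^2}{\gamma^2-2k^2}\,s\log^2d$, far below $s^3\log d$. For fixed $s$ it has order $\log d\,\log\log d$, so no constant multiple of $s^3\log d$ suffices.

The lower bound concerns the guarantee that \emph{every} KKT point is correct. It does not rule out recovery from fewer samples by the global minimizer or by a well-initialized algorithm. The upper bound is proved only for standard Gaussian features that are independent of the hidden attribute.

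\clearpage
\appendix
\begin{center}
{\Large\textbf{Supplementary Material: The Price of Invexity in Fair Sparse Regression}}
\end{center}

We use the following facts.
\begin{itemize}
\item[(F1)] For an $m\times j$ standard Gaussian matrix, the largest singular value exceeds $\sqrt m+\sqrt j+x$ with probability at most $e^{-x^2/2}$. If $j\le m$, the smallest is below $\sqrt m-\sqrt j-x$ with probability at most $e^{-x^2/2}$~\cite{DS01}.
\item[(F2)] If $U$ is uniform on the unit sphere of an $m$-dimensional subspace and $\|v\|\le1$, then $\prob(|\inner Uv|>x)\le2e^{-mx^2/2}$. If the subspace is $\real^n$, then $\max_iU_i/\sqrt{2\log n/n}\to1$ in probability.
\item[(F3)] Take $d\ge\max(n+1,8/\tau)$ independent samples from a distribution on $\real^n$. The probability that they miss some half-space of measure greater than $\tau$ is at most $2(2ed/(n+1))^{n+1}2^{-\tau d/2}$~\cite{BEHW89}.
\item[(F4)] The residual $r(u)$ is the projection of the response onto $\{x:\|A^\T x\|_\infty\le\mu\}$. The identity minus a convex projection is nonexpansive, so $\|t(u)-t(u')\|\le2\|u-u'\|$.
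\item[(F5)] Let $O$ be orthogonal with $Ou=u$. By \eqref{eq:Psi}, replacing $(A,\xi)$ with $(OA,O\xi)$ leaves $\Psi(\cdot,u)$ and $\theta(u)$ unchanged, and replaces $t(u)$ with $Ot(u)$. It also preserves the law of $(A,\xi)$.
\end{itemize}
We also use without comment that $\|\xi\|^2\le Cn/\log n$ w.h.p., and that $L\ge c_0\log n$.

\section{Proof of Lemma \ref{lem:kkt}}

The objective depends on $\bZ$ only through $\bz$. Every feasible $\bZ$ has $\bz\in[-1,1]^n$. Every such $\bz$ occurs, as one sees by adding a nonnegative diagonal matrix to $\zeta\zeta^\T$ with $\zeta=(1,\bz)$. If $\bz$ is binary then $\bZ=\zeta\zeta^\T$, because the Schur complement of the first entry is positive semidefinite with zero diagonal.

The identity matrix is strictly feasible. So the KKT conditions in $\bZ$ say that $\bZ$ is optimal for the given $w$, that is, $u$ minimizes $\inner u{\one-t}$ over $[0,1]^n$. Together with stationarity in $\theta$, this is \eqref{eq:kkt}.

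If $f$ is stable, then for all $\theta$ near $\theta(f)$ and all $u$ we have $\Psi(\theta,u)\ge\Psi(\theta,f)\ge\Psi(\theta(f),f)$. So $f$ gives a local minimum.

Conversely, a local minimum satisfies \eqref{eq:kkt}, since the problem is convex in each block. It remains to exclude $t_i=1$. In that case, move $\bZ$ along a feasible segment that changes only coordinate $i$ of $\bz$. The objective is constant on the segment, so its nearby points are also local minima. Subtracting their stationarity conditions gives $A_{ij}=0$ for all $j\in\supp\theta$. Almost surely $A$ has no zero entry, so $\theta=0$. Then $t_i=1$ means $y_i=0$, which has probability zero. \qed

\section{Proof of Lemma \ref{lem:matrix}}

(a) Let $\beta=\sqrt{2L-4\log L}$ and $\tau=(1-\Phi(\beta))/2$. Then $\tau d\ge cnL^{3/2}$, while $(2ed/(n+1))^{n+1}\le e^{CnL}$. By (F3), w.h.p.\ every half-space $\{v:\inner vx\ge\beta\}$ with $\|x\|=1$ contains a column of $A$. The bound on $r(u)$ follows from $\|A^\T r(u)\|_\infty\le\mu$.

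(b) For $m\le n$ we have
\begin{equation}\label{eq:binom}
\log\binom dm\le mL+m\log(en/m)\le mL+n .
\end{equation}
Apply (F1) with $x^2=2mL+4n$, and take a union bound over $J$ and $m$.

(c) Since $b=o(n)$, there are at most $e^{\delta n+o(n)}$ sets of $b$ columns. By (F1) with $x=2\sqrt{\delta n}$, all of these submatrices have singular values in $[\sqrt n/2,3\sqrt n/2]$. There are at most $e^{nH(\delta)}$ sets of $\lfloor\delta n\rfloor$ rows, and $\delta\le H(\delta)$. By (F1) with $x^2=6H(\delta)n$, all $\lfloor\delta n\rfloor\times b$ submatrices have norm at most $4\sqrt{H(\delta)n}$.

Split $D$ into blocks $D_1,D_2,\dots$ of $b$ coordinates, in order of decreasing magnitude. Then $\sum_{j\ge2}\|D_j\|\le\|D\|_1/\sqrt b$. Hence $\|D_1\|\le2\|AD\|/\sqrt n+3\|D\|_1/\sqrt b$, and both claims follow from the triangle inequality. \qed

\section{Proof of Lemma \ref{lem:ball}}

Drop the argument $u$, and put $v=A\Delta=t+\xi$. Stationarity gives
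\begin{equation}\label{eq:basic}
\inner rv\ge\mu(\|\Delta_{S^c}\|_1-\|\Delta_S\|_1)\ge\mu\|\Delta\|_1-2\mu\sqrt s\,\|\Delta\| .
\end{equation}
Lemma~\ref{lem:matrix}(c) with $\delta=1/36$ gives
\begin{equation}\label{eq:RE}
\|\Delta\|\le2\|v\|/\sqrt n+C\sqrt{L/n}\,\|\Delta\|_1 .
\end{equation}
Since $sL=o(n)$, these combine to
\begin{equation}\label{eq:half}
\inner rv\ge\tfrac12\mu\|\Delta\|_1-4\mu\sqrt{s/n}\,\|v\| .
\end{equation}
Substituting $r=2u+\xi-v$ yields $\|v\|\le2\sqrt n+\|\xi\|+4\nu\sqrt n\le3\sqrt n$. So $\|t\|\le4\sqrt n$ and $\|r\|\le6\sqrt n$. Lemma~\ref{lem:matrix}(a) also gives $\|r\|\le\mu/\sqrt L$. Thus \eqref{eq:half} implies $\|\Delta\|_1\le C\sqrt{n/L}$, and \eqref{eq:RE} implies $\|\Delta\|\le C$. Returning to \eqref{eq:basic}, and using $\mu\sqrt s=n\nu$, we get
\begin{equation}\label{eq:rt}
\inner rt\ge\mu\|\Delta\|_1-Cn/\sqrt{\log n}.
\end{equation}

The vector $g=A^\T x$ is standard Gaussian. Let $\tilde g_j=(|g_j|-\sqrt{2L})_+$. Then
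\[
\E\|\tilde g\|^2\le\frac{2de^{-L}}{\sqrt{2\pi}}\int_0^\infty y^2e^{-y\sqrt{2L}}\,dy\le\frac{n}{L^{3/2}},
\]
so $\|\tilde g\|^2\le n/L$ with probability at least $1-L^{-1/2}$. On this event,
\[
\inner qt\le\beta\sqrt{2L}\,\|\Delta\|_1+\beta\|\tilde g\|\|\Delta\|+\beta\|\xi\|\le\mu\|\Delta\|_1+Cn/\sqrt{\log n}.
\]
Subtracting \eqref{eq:rt} finishes the proof. None of the events used depends on $\lambda$ or $u$, and the probability bound does not depend on $x$. \qed

\section{Proof of Lemma \ref{lem:repair}}

\paragraph{Part (a).} Let $q=\kappa f/\sqrt p$ and $a_0=2-\kappa/\sqrt p\in[1+\epsilon,2]$. Then $\|q\|=\kappa\sqrt n$ and $t-a_0f=q-r$, where $t=t(f)$ and $r=r(f)$. If $\kappa\le(\log n)^{-1/4}$, Lemma~\ref{lem:matrix}(a) gives $\|q-r\|\le3\kappa\sqrt n$, which suffices. Otherwise $sL=o(n)$, and Lemmas~\ref{lem:ball} and \ref{lem:matrix}(a) give
\[
\|q-r\|^2=\inner{q-r}{t}+a_0\inner{r-q}{f}\le\frac{Cn}{\sqrt{\log n}}+a_0\|f\|\big(\|r\|-\kappa\sqrt n\big)\le\frac{Cn}{\sqrt{\log n}}.
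\]

For part (b), we first fix $\lambda$.

\paragraph{Few samples are exceptional.} Write $t(f)=af+h$ with $h\perp f$. On the event of part (a),
\begin{equation}\label{eq:good}
a\ge1+3\epsilon/4,\qquad\|h\|^2\le Cn/\sqrt{\log n}.
\end{equation}
Represent the data as $(A,\xi)=(OA',O\xi')$, where $(A',\xi')$ has the same law as $(A,\xi)$ and $O$ is an independent Haar orthogonal matrix fixing $f$. By (F5), $a$ and $\|h\|$ are functions of $(A',\xi')$. Condition on a value of $(A',\xi')$ that satisfies \eqref{eq:good}. If $h=0$, then $f$ itself is stable with a constant margin, so assume $h\ne0$.

Now $h/\|h\|$ has the law of $Pg/\|Pg\|$, where $g$ is standard Gaussian and $P$ projects onto $f^\perp$. Fix any $c>0$. Except with probability $O(n^{-10})$, we have $\|Pg\|\ge\sqrt n/2$, $\|g-Pg\|_\infty\le1$ and $\|g\|_\infty\le5\sqrt{\log n}$, and at most $n/\log^2n$ entries of $g$ exceed $c(\log n)^{1/4}$ in magnitude. The last claim follows from Hoeffding's inequality. Hence the set $B=\{i:|h_i|>\epsilon/4\}$ satisfies
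\begin{equation}\label{eq:B}
|B|\le n/\log^2n,\qquad\|h\|_\infty\le C\|h\|\sqrt{\log n/n}.
\end{equation}
Let $\hat f$ minimize $\Psi(\theta(f'),f')$ over the binary $f'$ that agree with $f$ outside $B$, with ties broken lexicographically. Put $v=t(\hat f)-t(f)$. By (F4), $\|v\|\le2\sqrt n/\log n$.

\paragraph{Controlling samples outside $B$.} Let $W$ be the span of $f$, $h$ and the coordinate vectors indexed by $B$. We bound the projections $P_Wv$ and $P_{W^\perp}v$ separately.

By \eqref{eq:B}, $\|h_B\|=o(\|h\|)$. Also $\inner{f_{B^c}}{h_{B^c}}=-\inner{f_B}{h_B}$ and $\|f_{B^c}\|^2\ge n/3$. So $f_{B^c}$ and $h_{B^c}$, after normalization, have inner product $o(1)$ and entries of size $O(\sqrt{\log n/n})$. The restriction of $P_Wv$ to $B^c$ lies in their span and has norm at most $\|v\|$. Therefore
\[
\max_{i\notin B}|(P_Wv)_i|\le C\|v\|\sqrt{\log n/n}=o(1).
\]

Next, condition also on $h$. The conditional law of $O$ is invariant under $O\mapsto RO$ for every orthogonal $R$ that fixes $W$ pointwise. All candidates $f'$ lie in $W$. By (F5), this map therefore preserves $\hat f$ and sends $v$ to $Rv$. So $P_{W^\perp}v$ has a uniform direction given its norm. Since $\dim W^\perp\ge n/2$, (F2) gives $\|P_{W^\perp}v\|_\infty\le C\|v\|\sqrt{\log n/n}=o(1)$, except with probability $O(n^{-10})$.

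Define the margin $m_i=(2\hat f_i-1)(t_i(\hat f)-1)$. Since $t(\hat f)=af+h+v$, we have shown that $m_i\ge\epsilon/4$ for all $i\notin B$.

\paragraph{Controlling samples in $B$.} Let $\tilde y=A\theta^*+\one+\xi$, so that $\one-t=\tilde y-A\theta$. Its entries are independent $N(1,\|\theta^*\|^2+\sigma^2)$ variables. Put $\omega=1+\sqrt{\|\theta^*\|^2+\sigma^2}$. Their density on $[-\omega/n^2,\omega/n^2]$ is at most $C/\omega$. So w.h.p.
\begin{equation}\label{eq:y}
\min_i|\tilde y_i|\ge\omega/n^2,\qquad\|\tilde y\|\le2\omega\sqrt n .
\end{equation}
Let $\theta=\theta(\hat f)$ and $i\in B$. Flip label $i$, and replace $\theta$ by $(1\pm\eta)\theta$ with $0<\eta<1$. The penalty is linear along this ray, and $\Psi(\cdot,\hat f)$ is minimized at $\theta$. By \eqref{eq:Psi}, for the better choice of sign, $\Psi$ changes by
\[
\eta^2\|A\theta\|^2+4m_i-4\eta\,|(A\theta)_i| .
\]
This is nonnegative by the choice of $\hat f$. Letting $\eta\to0$ gives $m_i\ge0$. Suppose $m_i\le n^{-6}$. Then \eqref{eq:y} gives $|(A\theta)_i|\ge\omega/(2n^2)$. Lemma~\ref{lem:matrix}(a) gives $\|t(\hat f)\|\le4\sqrt n$, so $\|A\theta\|\le C\omega\sqrt n$. With $\eta=n^{-7/2}/\omega$, the change is at most $Cn^{-6}-2n^{-11/2}<0$, a contradiction. Hence all margins exceed $n^{-6}$.

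\paragraph{All penalties at once.} The events in part (a), Lemma~\ref{lem:matrix}(a) and \eqref{eq:y} do not depend on $\lambda$. The remaining failure probability is $O(n^{-10})$ for each $\lambda$. So w.h.p.\ the construction succeeds on an $n^{-7}$-net of the allowed values of $\kappa$ with $O(n^7)$ points.

Fix a labeling, and consider a linear piece of its LASSO path, with support $J$ and signs $g_J$. On this piece, $\mu\,\partial r/\partial\mu=\mu A_J(A_J^\T A_J)^{-1}g_J$, which is the projection of $r$ onto the range of $A_J$. Thus $\|\partial r/\partial\mu\|\le\|r\|/\mu\le L^{-1/2}$, and $t(\hat f)$ is $\sqrt{2n}$-Lipschitz in $\kappa$. Since $\sqrt{2n}\,n^{-7}<n^{-6}$, the labeling built at a net point remains stable within distance $n^{-7}$ of that point. \qed

\section{Proof of Lemma \ref{lem:witness}}

Let $g^*=\sign\theta^*_S$ and $G=A_S^\T A_S$, and let $P$ project onto the orthogonal complement of the range of $A_S$. Define
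\[
\Delta^\circ_S=G^{-1}(A_S^\T\xi-\mu g^*),\qquad\Delta^\circ_{S^c}=0,\qquad r^\circ=\xi-A\Delta^\circ=P\xi+\mu A_SG^{-1}g^*,
\]
and let $\psi(\lambda)=\max_i(-r_i^\circ)$. The law of $r^\circ$ is rotation invariant, and $\|r^\circ\|^2=\|P\xi\|^2+\mu^2{g^*}^\T G^{-1}g^*$. By (F2), for deterministic $\lambda\ge0$ we have $\psi(\lambda)=(1+o(1))\|r^\circ\|\sqrt{2\log n/n}$ w.h.p. If $s=o(n)$ and $\lambda$ is admissible, (F1) then gives
\begin{equation}\label{eq:psi}
\psi(\lambda)^2=2(\sigma^2+\nu^2)\log n+o(1)=1+\Big(\frac{\lambda^2}{\lambda_+^2}-1\Big)\Big(1-\frac{2k^2}{\gamma^2}\Big)+o(1).
\end{equation}

(a) If $\lambda\in\calL$, stationarity on $S$ at the global minimum forces $t=-r^\circ$, and \eqref{eq:kkt} forces $\psi(\lambda)\le1$. The function $\psi$ is convex, and $\psi(0)<1$ w.h.p.\ by Assumption~\ref{as:sep}. So it suffices to show that $\psi(\lambda_1)>1$. For $s=o(n)$ and $\lambda_1=(1+\epsilon)\lambda_+$, this is \eqref{eq:psi}. In general, $\|A_S\|\le3\sqrt n$ w.h.p., so $\|r^\circ\|\ge\nu\sqrt n/3$. For $\nu^2=5/\log n$ this gives $\psi(\lambda_1)\ge\sqrt{10/9}-o(1)$.

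(b) Here $\mu^2\ge2nL$, $s\le Cn/\log^2n$ and $\|r^\circ\|^2\le Cn/\log n$. Since $r^\circ$ is independent of $A_{S^c}$ and $\log d\le CL$, w.h.p.
\[
\|A_{S^c}^\T r^\circ\|_\infty\le2\|r^\circ\|\sqrt{\log d}=o(\mu).
\]
For the signs we follow \cite{W09}. Given $A_S$, the vector $G^{-1}A_S^\T\xi$ is Gaussian with covariance $\sigma^2G^{-1}$. Its largest entry is therefore $O(\sigma\sqrt{\log n/n})=o(\mu/n)$ in magnitude. Let $x=(nG^{-1}-I)g^*$. By (F1), $\|x\|\le C\sqrt{s(s+\log n)/n}$. The law of $x$ is invariant under orthogonal maps fixing $g^*$. Its component along $g^*$ has entries at most $\|x\|/\sqrt s$ in magnitude, so (F2) gives $\|x\|_\infty\le C\|x\|\sqrt{\log n/s}=o(1)$. Thus
\[
\|\Delta^\circ\|_\infty\le(1+o(1))\frac\mu n<\frac\lambda\gamma\le\min_{j\in S}|\theta_j^*| .
\]
So $\theta^*+\Delta^\circ$ has the signs of $\theta^*$ and satisfies the LASSO optimality conditions at $u=0$. It therefore equals $\theta(0)$. Finally, $\max_it_i(0)=\psi(\lambda)\le1-c_1$ by \eqref{eq:psi}. \qed

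\section{Proof of Lemma \ref{lem:few}}

Choose $\delta\le1/36$ with $60\sqrt{H(\delta)}<c_1$, where $c_1$ is from Lemma~\ref{lem:witness}(b). Suppose that a KKT point has $m=|F|\in[1,\delta n]$. Put $D=\theta-\theta(0)$ and $v=AD=t-t(0)$. Then $v_i\ge c_1$ on $F$, and $r-r(0)=2u-v$. Monotonicity of the subgradient on $S$, and Lemma~\ref{lem:witness}(b) on $S^c$, give
\[
\inner{2u-v}{v}=\inner{A^\T r-A^\T r(0)}{D}\ge\tfrac12\mu\|D_{S^c}\|_1 .
\]
Since $\|u\|^2\le m$, it follows that $\|v\|\le2\sqrt m$ and $\|D_{S^c}\|_1\le2m/\mu$. With $b=\lfloor\delta n/L\rfloor$ we have $\mu\sqrt b\ge n\sqrt\delta$ and $s=o(b)$. Hence
\[
\frac{\|D\|_1}{\sqrt b}\le2\sqrt{\frac mn}+o(1)\|D\| .
\]
The first inequality of Lemma~\ref{lem:matrix}(c) now gives $\|D\|\le(12+o(1))\sqrt{m/n}$. The second gives
\[
c_1\sqrt m\le\|v_F\|\le4\sqrt{H(\delta)n}\cdot15\sqrt{m/n},
\]
which contradicts the choice of $\delta$. \qed

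\section{Proof of Lemma \ref{lem:short}}

Suppose that a KKT point has $\delta n\le|F|\le\kappa^2n$ and $\|r\|\le(1-\epsilon)\kappa\sqrt n$. We work on the events of Lemmas~\ref{lem:matrix} and \ref{lem:ball}.

\paragraph{The support is small.} Let $J=\supp\theta$, $m=|J|\le n$ and $T=J\cup S$. By \eqref{eq:kkt} and Lemma~\ref{lem:matrix}(b),
\[
\kappa\sqrt n\sqrt{2mL}=\mu\sqrt m=\|A_J^\T r\|\le(1-\epsilon)\kappa\sqrt n\,\big(\sqrt{2mL}+4\sqrt n\big).
\]
So $mL\le8n/\epsilon^2$. It follows that $|T|=o(n)$ and $\|A_T\|\le C\sqrt n$. Since $\|t\|^2\ge\delta n$, we also have $c\le\|\Delta\|\le C$.

Almost surely, for every $T$ and every set of $|T|+1$ rows, the restriction of $\one+\xi$ to those rows is outside the span of the restricted columns of $A_T$. So at most $|T|$ samples have $t_i=1$. The indicator vector $f$ of $F$ thus satisfies $\|f-u\|^2=o(n)$.

\paragraph{Discretization.} Let $\eta>0$ be a small constant and $M$ a large one. The constants below depend on neither. For each $T$, fix an $\eta$-net of $\{D\in\real^T:c\le\|D\|\le C\}$, of size $(C/\eta)^{|T|}=e^{o(n)}$. Let $\Delta'$ be the net point nearest to $\Delta$, and put $\tau=\|\Delta'\|$, $t'=A\Delta'$ and $r'=2f-t'$. Then $\|t-t'\|$ and $\|r-r'\|$ are at most $C\eta\sqrt n$.

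The function $\ell(j,x)=(x-1)_+-j(x-1)$ is $1$-Lipschitz in $x$ for $j\in\{0,1\}$, and $\ell(f_i,t_i)=0$. Also $\inner rt\ge-o(n)$ by Lemma~\ref{lem:ball}, and $\inner{r'}{t'}\le\|f\|^2$. For small $\eta$ we therefore have
\begin{equation}\label{eq:event}
\begin{gathered}
\sum_i\ell(f_i,t_i')\le C\eta n,\qquad\|r'\|^2\le\kappa^2n,\qquad-C\eta n\le\inner{r'}{t'}\le\kappa^2n,\\
\|A_T^\T r'\|^2\ge\mu^2m-C\eta\kappa^2n^2 .
\end{gathered}
\end{equation}
It suffices to show that w.h.p.\ no triple $(J,\Delta',f)$ satisfies \eqref{eq:event}.

\paragraph{The probability for one triple.} Fix a triple. The component of $A_T^\T r'$ along $\Delta'$ is $\inner{r'}{t'}/\tau$. Given $t'$, the orthogonal component is centered Gaussian with covariance $\|r'\|^2I_{|T|-1}$. So
\[
Y=\frac{\|A_T^\T r'\|^2-\inner{r'}{t'}^2/\tau^2}{\|r'\|^2}
\]
is conditionally chi-squared with $|T|-1$ degrees of freedom. Under \eqref{eq:event}, $\inner{r'}{t'}^2/(\kappa^2n)\le\inner{r'}{t'}+C\eta n$. Hence
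\[
Y\ge y_0:=2mL-\inner{r'}{t'}/\tau^2-C\eta n,\qquad\text{and}\qquad y_0\le Cn .
\]
Chernoff's bound gives $\prob(Y\ge y_0\mid t')\le\eta^{-|T|/2}e^{-(1-\eta)y_0/2}\le e^{-y_0/2+C\eta n}$. We bound the indicator of the first condition in \eqref{eq:event} by $\exp(CM\eta n-M\sum_i\ell(f_i,t'_i))$. The entries of $t'$ are independent $N(0,\tau^2)$ variables, so the sum over $f$ factorizes:
\begin{equation}\label{eq:sumf}
\sum_{f\in\{0,1\}^n}\prob\big(\text{\eqref{eq:event} holds}\big)\le e^{-mL+C(1+M)\eta n}\,I^n,\qquad
I=\sum_{j=0}^1\int_\real\frac{e^{(jx-x^2)/\tau^2-M\ell(j,x)}}{\sqrt{2\pi}\,\tau}\,dx .
\end{equation}

\paragraph{Controlling $I$.} Where $\ell\ne0$, it equals $|x-1|$. Since $\tau\ge c$, this region contributes at most $C/M$. With $\alpha=1/(\sqrt2\,\tau)$, the rest equals
\[
\int_{-\infty}^1\frac{e^{-x^2/\tau^2}}{\sqrt{2\pi}\,\tau}\,dx+\int_1^\infty\frac{e^{(x-x^2)/\tau^2}}{\sqrt{2\pi}\,\tau}\,dx=\frac{\Phi(2\alpha)+e^{\alpha^2/2}(1-\Phi(\alpha))}{\sqrt2}.
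\]
The function $e^{\alpha^2/2}(1-\Phi(\alpha))$ is decreasing. For $\alpha\le1/2$ the numerator is at most $\Phi(1)+1/2<1.35$. For $\alpha\ge1/2$ it is at most $1+e^{1/8}(1-\Phi(1/2))<1.35$. Since $1.35/\sqrt2<0.955$, we can fix $M$ so that $I\le0.96$.

By \eqref{eq:binom} and $m=o(n)$, there are at most $e^{mL+o(n)}$ pairs $(J,\Delta')$ for each $m$. Summing \eqref{eq:sumf} over these pairs and over $m$ gives at most $e^{C(1+M)\eta n+o(n)}\,0.96^n$. This tends to zero when $\eta$ is small enough. \qed

\section{Proof of Lemma \ref{lem:long}}

Fix $f$ with support $F$ of size $m=pn$, and let $\rho=p/K<1$. Write $t(f)=(1+a)f+h$ with $h\perp f$, so that $r(f)=(1-a)f-h$.

\paragraph{A condition on the direction of $h$.} Suppose that $f$ is counted in the lemma. Stability gives $a>0$ and $h_i\ge-a$ on $F$. Since $\|r\|^2+\inner rt=2(1-a)pn$, the two hypotheses on $r$ give
\[
a\le1-\frac1{2\rho},\qquad\|h\|^2\ge Kn\big(1-\rho(1-a)^2\big)>0 .
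\]
In particular $\rho>1/2$. The reciprocal of $\rho a^2/(1-\rho(1-a)^2)$ is $\frac{1-\rho}{\rho a^2}+\frac2a-1$, which decreases in $a$. Hence
\[
\frac{pna^2}{\|h\|^2}\le\frac{\rho a^2}{1-\rho(1-a)^2}\le\frac{(2\rho-1)^2}{4\rho-1}.
\]
So $U=\sqrt n\,h/\|h\|$ satisfies $U_i\ge-x$ on $F$, where $x=(2\rho-1)/\sqrt{p(4\rho-1)}$ is deterministic.

\paragraph{The probability of this condition.} By (F5), given $h\ne0$, the vector $U$ is uniform on the sphere of radius $\sqrt n$ in $f^\perp$. Its restriction to $F$ is its projection onto the $(m-1)$-dimensional space of vectors on $F$ with zero sum. The density of this projection is at most
\[
\frac{\Gamma(\frac{n-1}2)}{\Gamma(\frac{n-m}2)\,(\pi n)^{(m-1)/2}} .
\]
In that space, the set $\{v:v_i\ge-x\text{ for all }i\}$ is a simplex of volume $\sqrt m\,(mx)^{m-1}/(m-1)!$. By Stirling's formula, $f$ is counted with probability at most
\begin{equation}\label{eq:cone}
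n^C\,\phi(\rho)^{m-1}e^{nH(p)/2},\qquad\text{where}\quad\phi(\rho)=\sqrt{\frac e{2\pi}}\,\frac{2\rho-1}{\sqrt{4\rho-1}} .
\end{equation}

\paragraph{Comparing the exponents.} Put $v=2\rho-1\in(0,1]$. Then
\[
\frac{d}{d\rho}\big(\rho\log\phi(\rho)\big)=\log\phi(\rho)+\frac{4\rho^2}{v(4\rho-1)}\ge\frac12\log\frac e{6\pi}+\log v+\frac1v\ge-0.97+1>0 .
\]
The values of $\rho\log\phi(\rho)$ at $3/4$ and $1$ are $\frac38\log\frac e{16\pi}<-1.09$ and $\frac12\log\frac e{6\pi}<-0.96$. So $\rho\log\phi(\rho)\le-c_\rho$, where $c_\rho=1.09$ for $\rho\le3/4$ and $c_\rho=0.96$ otherwise. Since $m/\rho=Kn$, \eqref{eq:cone} shows that the expected number of counted labelings with $m$ ones is at most $n^Ce^{n(H(K)+Q(K))}$, where
\[
Q(y)=H(\rho y)-H(y)+\tfrac12\log2-c_\rho y .
\]
The function $Q$ is convex on $[1/2,1]$, because $Q''(y)=\frac1y\big(\frac1{1-y}-\frac\rho{1-\rho y}\big)\ge0$. At the left endpoint, $Q(1/2)\le(\log2-c_\rho)/2<0$. At the right endpoint, $Q(1)=H(\rho)+\frac12\log2-c_\rho$. This is at most $1.04-1.09$ for $\rho\le3/4$, and at most $0.91-0.96$ for $\rho>3/4$. Hence $Q(K)<0$, and summing over $m$ completes the proof. \qed

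\end{document}
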